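\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{A $\frac43$-Approximate Strategyproof Mechanism for One-Dimensional Hybrid Facility Location}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the hybrid facility location model of Feigenbaum and Sethuraman. One facility is to be placed on a closed interval. Some agents want it far away, the others want it nearby, and both the type and the location of an agent are private. The objective is the sum of the agents' utilities. Feigenbaum and Sethuraman gave a randomized mechanism that is strategyproof in expectation and $\frac{23}{13}$-approximate, and proved a lower bound of $\frac{2}{\sqrt3}$.

We give an explicit $\frac43$-approximate mechanism for the same model, and show that a perturbation of it has a ratio strictly below $\frac43$. Such ratios are out of reach for lotteries over deterministic strategyproof mechanisms, for which we prove a lower bound of $\frac{11}{8}$. Finally, we raise the lower bound for all randomized strategyproof mechanisms to $\frac{11}{9}$. Both lower bounds hold with two agents who want the facility far away.
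\end{abstract}

\section{Introduction}

A school or a market is a convenience to some of its neighbors and a nuisance to others. A planner choosing a site for it has to ask the residents which group they belong to and which location they care about. Since the answers determine the site, the planner needs a rule under which nobody gains by lying, and would like to lose as little welfare as possible by using it.

In the {\em hybrid} model of Feigenbaum and Sethuraman \cite{FS} (see also \cite{FLSWZ}), the site is a point of a closed interval. The utility of a type $1$ agent is her distance from the facility, and the utility of a type $2$ agent is the interval's length less that distance. Agents may misreport both type and location. Following Procaccia and Tennenholtz \cite{PT}, we measure a strategyproof mechanism by its worst-case approximation ratio. Our objective throughout is {\em maxisum}, the sum of the utilities.

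For deterministic mechanisms the best ratio is $3$ \cite{FS}; Zou and Li \cite{ZL} introduced the model and obtained this upper bound independently. For randomized mechanisms, \cite{FS} gives an upper bound of $\frac{23}{13}\approx1.769$, which to our knowledge has not been improved, and a lower bound of $\frac2{\sqrt3}\approx1.155$. More is known in the {\em obnoxious} model, where all agents are of type $1$. There, Cheng, Yu and Zhang \cite{CYZ} achieve a ratio of $\frac32$, Chan, Lin and Wang \cite{CLW} extend this to $L_p$ objectives, and the deterministic strategyproof mechanisms have been characterized \cite{IN,FS}.\footnote{We recall bounds of about $1.474$ and $\frac{105}{88}\approx 1.193$ being announced for the obnoxious model, but cannot supply a reference. The bounds proved here are stronger than these as well.} Our mechanism borrows two known devices. One is a lottery with quadratic probabilities that elicits the strength of a preference, as in Feige and Tennenholtz \cite{FT}; Filos-Ratsikas and Miltersen \cite{FM} used such lotteries to approximate welfare in voting. The other is random dictatorship, which we apply in part to the type $2$ agents.

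We prove the following:
\begin{itemize}
\item The hybrid model has an explicit randomized strategyproof mechanism with ratio $\frac43$.
\item It has a randomized strategyproof mechanism with ratio at most $\frac43-\epsilon$, for an absolute constant $\epsilon>0$ that we do not compute.
\item No lottery over deterministic strategyproof mechanisms has a ratio below $\frac{11}8$, even in the obnoxious model. The $\frac{23}{13}$-approximate mechanism of \cite{FS} is such a lottery.
\item No randomized strategyproof mechanism has a ratio of $\frac{11}9$ or less, even in the obnoxious model.
\end{itemize}
The best randomized ratio for the hybrid model therefore lies between $1.222$ and $1.334$.

\section{Model}

There are $n$ agents, and the interval is $I=[-1,1]$, a translate of the one in \cite{FS}. Agent $i$ has a type $\theta_i\in\{1,2\}$ and a location $x_i\in I$. Her benefit from a facility at $y$ is $|x_i-y|$ if $\theta_i=1$, and $2-|x_i-y|$ if $\theta_i=2$. Setting $s_i=-1$ for type $1$ and $s_i=1$ for type $2$, we can write both as $1+s_i(1-|x_i-y|)$. A {\em randomized mechanism} maps each profile of reported types and locations to a distribution over $I$.

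\begin{definition}
A mechanism is {\em strategyproof} if, whatever the others report, no agent can raise her expected benefit by misreporting her type, her location, or both. It is {\em universally strategyproof} if it is a lottery, independent of the reports, over deterministic strategyproof mechanisms.
\end{definition}

For a given profile, let $W(y)$ be the agents' average benefit from a facility at $y$, and let $A$ be their average expected benefit under the mechanism. The mechanism is {\em $\alpha$-approximate} if $\alpha A\ge W(y)$ for every $n$, every profile and every $y\in I$. Its ratio is the least such $\alpha$.

We attach four numbers to agent $i$:
\[
o_i=s_ix_i,\qquad \tau_i=\max\{-1,\min\{2o_i,1\}\},\qquad \eta_i=o_i-\tfrac12\tau_i,\qquad v_i=s_i\min\{\tfrac12,1-|x_i|\}.
\]
Here $o_i$ measures her preference for the right endpoint over the left one, and $\tau_i$ is a truncated version of it. Note that $\eta_i=0$ when $|x_i|\le\frac12$. Dropping the subscript denotes the average over the agents, so that $\tau=\frac1n\sum_i\tau_i$, and so on. The points $0$ and $\pm\frac12$ cut $I$ into four {\em cells}.

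\section{Randomized Mechanisms for the Hybrid Model}

Our mechanism $f$ converts each report into two further numbers:
\[
(e_i,\beta_i)=\Big(\frac{\tau_i+\sgn\tau_i}{8},\ \frac{\tau_i^2}{4}\Big)\ \text{ if }\theta_i=1,
\qquad
(e_i,\beta_i)=\Big(\frac{\tau_i}{4},\ \frac{2-|\tau_i|}{4}\Big)\ \text{ if }\theta_i=2 .
\]
A type $1$ agent at $0$ is treated as lying at $0^-$, with $\sgn\tau_i=1$, or at $0^+$, with $\sgn\tau_i=-1$. Our proofs allow either choice for each agent, so we are free to reflect a profile. The mechanism proceeds as follows.
\begin{enumerate}
\item Let $c=e+\frac38\tau$, and let $\delta$ be the number closest to $\frac{11}8\tau$ subject to
\[
|\delta|\le\beta\qquad\text{and}\qquad|\delta+e|\le\tfrac58-\beta .
\]
\item Give the points $-1,\,-\frac12,\,\frac12,\,1$ the respective probabilities
\[
\frac{1-c-\beta-\delta}2,\qquad\frac{\beta+\delta}2,\qquad\frac{\beta-\delta}2,\qquad\frac{1+c-\beta+\delta}2 .
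\]
\item For each type $2$ agent $i$, move probability $\frac{3(1-\tau_i)}{16n}$ from $-1$ to $x_i$, and probability $\frac{3(1+\tau_i)}{16n}$ from $1$ to $x_i$.
\end{enumerate}
This defines a distribution. Indeed, $\beta_i+|e_i|\le\frac12$ for every $i$, so $0$ satisfies both constraints on $\delta$. The first constraint makes the probabilities of $\pm\frac12$ nonnegative. The second says that $\pm1$ receives probability at least $\frac3{16}(1\pm\tau)$ in step 2, which covers the transfers of step 3.

The parameter $\delta$ is what lets $f$ react strongly to the reports. Changing it moves the mean of the lottery, but does not change the expected distance from any point of $[-\frac12,\frac12]$. Agents in that range thus have no reason to influence $\delta$, while agents outside it already have $\tau_i=\pm1$.

\begin{theorem}\label{main}
The mechanism $f$ is strategyproof and $\frac43$-approximate for the maxisum objective in the hybrid model.
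\end{theorem}

\begin{proof}
After step 2, the expected distance from a point $x$ to the facility is $1-cx-\frac\beta2$ for $|x|\le\frac12$, and $1-cx-\beta(1-|x|)-\delta(x-\frac12\sgn x)$ otherwise. The transfer for agent $j$ adds $\frac3{8n}(|x-x_j|-1+\tau_jx)$. Hence the expected benefit of agent $i$ is
\begin{equation}\label{ben}
1+\delta\eta_i+\frac1n\sum_j\Gamma(i,j),\quad\text{where}\quad
\Gamma(i,j)=e_jo_i+\beta_jv_i+\frac38\cdot
\begin{cases}\tau_jo_i&\theta_j=1,\\ s_i(1-|x_i-x_j|)&\theta_j=2.\end{cases}
\end{equation}
The quantities indexed by $i$ refer to her true type and location, while $\delta$ and the quantities indexed by $j$ refer to reports.

\medskip\noindent{\em Strategyproofness.}
Let $j$ stand for a possible report of agent $i$. By reflection, assume $o_i\ge0$. In the first two cases below $\eta_i=0$, so it is enough to show that $\Gamma(i,j)\le\Gamma(i,i)$.
\begin{enumerate}
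\item $o_i\le\frac12$ and $\theta_i=1$. A type $1$ report gives $\Gamma(i,j)=\frac14\tau_i\tau_j-\frac18\tau_j^2+\frac1{16}\tau_i\sgn\tau_j$. The truth maximizes this, with value $\frac18\tau_i^2+\frac1{16}\tau_i$. For a type $2$ report, $\beta_j\ge\frac14$ and $|x_i-x_j|-1\le\frac12\tau_i$, so $\Gamma(i,j)\le\frac5{16}\tau_i-\frac18$. This bound is $\frac18(1-\tau_i)^2$ below the truthful value.

\item $o_i\le\frac12$ and $\theta_i=2$. A type $2$ report gives $\Gamma(i,j)=\frac58+\frac18(\tau_i\tau_j-|\tau_j|)-\frac38|x_i-x_j|$. Compared with the truth, the middle term gains at most $\frac18|\tau_i-\tau_j|$, and the last term loses at least $\frac3{16}|\tau_i-\tau_j|$. A type $1$ report gives at most $\frac7{16}$, whereas $\Gamma(i,i)\ge\frac12$.

\item $o_i>\frac12$. Now $\eta_i>0$, and
\[
\delta=\max\big\{-\beta,\ \beta-e-\tfrac58,\ \min\{\tfrac{11}8\tau,\ \beta,\ \tfrac58-\beta-e\}\big\}.
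\]
Each of these five expressions is an average of individual terms $L_j$. Since $\max$ and $\min$ are monotone, it suffices to show, for each of the five, that the truth maximizes $S(i,j)=\Gamma(i,j)+\eta_iL_j$.

If $\theta_i=\theta_j=2$ and $x_j\ge\frac12$, then $S(i,j)=S(i,i)-\frac38|x_i-x_j|$, and we are done. Otherwise, fix $j$ and let $o_i$ range over $[\frac12,1]$. Then $S(i,j)$ is convex in $o_i$, and $S(i,i)$ is affine. So we need only check $o_i=\frac12$, which is covered above, and $o_i=1$.

At $o_i=1$ we have $S(i,j)=e_j+\frac38t_j+\frac12L_j$, where $t_j=\tau_j$ for a type $1$ report and $t_j=x_j$ for a type $2$ report. The truth has $\beta_j=\frac14$ and attains the maxima $e_j=\frac14$ and $t_j=\tau_j=1$. This settles $L_j=\frac{11}8\tau_j$. For the other four choices, $S(i,j)$ is a constant plus $\frac38t_j\pm\frac12\beta_j$ plus a positive multiple of $e_j$. The truth maximizes this too, because $|\beta_j-\frac14|\le\frac12(1-t_j)$ for both types.
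\end{enumerate}

\medskip\noindent{\em Approximation ratio.}
We must show that $G(y)=A-\frac34W(y)$ is nonnegative, and by reflection we may assume $y\ge0$. We first reduce to three values of $y$, then reduce to nine kinds of agents, and finally verify the resulting quadratic inequalities.

\medskip\noindent{\em Reduction to three facility locations.}
Let $\mu$ be the fraction of agents who are of type $2$ and lie in $[-\frac12,\frac12]$. Define
\[
F(1)=G(1),\qquad F(y)=G(y)-\delta\eta-\beta|\eta|-\frac{\mu^2}{32}\quad\text{for }y\in\{0,\tfrac12\}.
\]
Since $|\delta|\le\beta$, we have $F\le G$.

Given $y\in[0,1]\setminus\{0,\frac12,1\}$, let $[l,r]$ be its cell, and let $q=\frac{y-l}{r-l}$. Let $\hat y=r$ with probability $q$, and $\hat y=l$ otherwise. Let $\varphi_{\hat y}$ be the map that fixes every point outside $(l,r)$, sends $y$ to $\hat y$, and is affine on $[l,y]$ and on $[y,r]$. Move each type $2$ agent $j$ to $\varphi_{\hat y}(x_j)$, and let $\hat F$ denote $F$ on the new profile. We claim that
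\begin{equation}\label{red}
G(y)\ge\E\,\hat F(\hat y).
\end{equation}
For $y\in\{0,\frac12,1\}$ the same holds with $\hat y=y$ and no movement.

Consider first the terms of $G$ that contain a distance $|x_i-x_j|$ or $|x_i-y|$. The map $\varphi_{\hat y}$ is nondecreasing, and $\E\varphi_{\hat y}(t)=t$. So the distances among the type $2$ agents and $y$ are preserved in expectation. For any $x$ and $t$, the difference $\E|x-\varphi_{\hat y}(t)|-|x-t|$ is zero unless $\varphi_l(t)<x<\varphi_r(t)$, in which case it equals
\[
2\min\{q(\varphi_r(t)-x),(1-q)(x-\varphi_l(t))\}\le2\min\{q(r-x),(1-q)(x-l)\}=\E|x-\hat y|-|x-y| .
\]
A type $1$ agent $i$ contributes $\frac3{8n^2}\sum_{j:\theta_j=2}|x_i-x_j|-\frac3{4n}|x_i-y|$ to the distance terms. By the last display, this does not increase in expectation.

The remaining terms depend on the cell.
\begin{enumerate}
\item $[l,r]=[\frac12,1]$. The movement changes no $\tau_j$, $e_j$ or $\beta_j$, and hence does not change $\delta$. The averages $o$, $v$ and $\eta$ are preserved in expectation. So $G$ does not increase in expectation, which gives (\ref{red}).

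\item $[l,r]=[0,\frac12]$. First replace the term $\delta\eta$ of $G$ by its lower bound $-\beta|\eta|$. The movement leaves $v$, $\eta$ and $\mu$ unchanged, and preserves $\beta$ in expectation. If $D$ is the average displacement of the $n$ agents, then $o$ changes by $D$ and its coefficient in $A$ changes by $D/2$. Their product thus gains $\E D^2/2$ in expectation. Since $D$ has mean zero and its two values differ by at most $\mu/2$, this gain is at most $\mu^2/32$. Again (\ref{red}) follows.
\end{enumerate}
It remains to prove that $F(y)\ge0$ for $y\in\{0,\frac12,1\}$, on every profile.

\medskip\noindent{\em Reduction to nine kinds of agents.}
Round each agent at random to an end of her cell, keeping her type and her expected location. A type $1$ agent rounded to $0$ keeps her sign. This leaves the nine kinds listed below, where $u^y_k$ is twice the benefit of kind $k$ from $y$, minus $2$.
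\[
\begin{array}{c|ccccccccc}
k&1&2&3&4&5&6&7&8&9\\\hline
\text{type 1 at}&0^-&-\frac12&-1&&&&1&\frac12&0^+\\
\text{type 2 at}&&&1&\frac12&0&-\frac12&-1&&\\\hline
\tau_k&0&1&1&1&0&-1&-1&-1&0\\
8e_k&1&2&2&2&0&-2&-2&-2&-1\\
b_k=16\beta_k&0&4&4&4&8&4&4&4&0\\
u^1_k&0&1&2&1&0&-1&-2&-1&0\\
u^{1/2}_k&-1&0&1&2&1&0&-1&-2&-1\\
u^0_k&-2&-1&0&1&2&1&0&-1&-2
\end{array}
\]
Substituting the kinds into (\ref{ben}) gives the matrix $C_{kl}=32\,\Gamma(k,l)$. The two descriptions of kind $3$ give the same values, and so do those of kind $7$.
{\small\[
C=\left(\begin{array}{rrrrrrrrr}
0&-4&-4&-10&-20&-10&-4&-4&0\\
2&6&6&0&-14&-20&-14&-14&-2\\
4&20&20&14&0&-14&-20&-20&-4\\
2&14&14&20&14&0&-6&-6&-2\\
0&4&4&10&20&10&4&4&0\\
-2&-6&-6&0&14&20&14&14&2\\
-4&-20&-20&-14&0&14&20&20&4\\
-2&-14&-14&-20&-14&0&6&6&2\\
0&-4&-4&-10&-20&-10&-4&-4&0
\end{array}\right).
\]}

Let $\pi_k$ be the expected fraction of agents of kind $k$, and put
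\[
m_1=\pi_1+\pi_2+\pi_8+\pi_9,\qquad m_2=\pi_4+\pi_5+\pi_6,\qquad z=\pi_3-\pi_7 .
\]
Then $v=\frac12(m_2-m_1)$, $\eta=\frac z2$ and $\mu\le m_2$. Round the two arguments of $\Gamma$ independently. Every quantity in $\Gamma$ and $W(y)$ is affine on each cell, and so is preserved in expectation, with two exceptions.
\begin{enumerate}
\item For a type $1$ agent, rounding raises the expectation of $\beta_j$ by $\frac14|\tau_j|(1-|\tau_j|)$. Thus $\beta=\frac1{16}b\cdot\pi-\Delta$, where
\begin{equation}\label{del}
0\le\Delta\le\min\Big\{\frac{\pi_1+\pi_8}4,\ \frac{\pi_2+\pi_8}4,\ \frac{m_1}{16}\Big\}.
\end{equation}
\item Suppose $i$ and $j$ share a cell, and are rounded to its right end with probabilities $p$ and $p'$. Then rounding raises their expected distance by $\min\{p(1-p'),p'(1-p)\}$. This overstates $\Gamma(i,j)$ only if $\theta_i=1$ and $\theta_j=2$. Summing over such pairs in the four cells, the average of $\Gamma$ is overstated by at most $\frac38\Lambda$, where
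\[
\Lambda=\min\{\pi_3\pi_6,\pi_2\pi_7\}+\min\{\pi_1\pi_6,\pi_2\pi_5\}+\min\{\pi_4\pi_9,\pi_5\pi_8\}+\min\{\pi_4\pi_7,\pi_3\pi_8\}.
\]
\end{enumerate}
Consequently, with $B^y_{kl}=C_{kl}+C_{lk}+16-12(u^y_k+u^y_l)$,
\[
64\,(G(y)-\delta\eta)\ge\pi^TB^y\pi-32\Delta(m_2-m_1)-24\Lambda .
\]
Define
\begin{align*}
P^1&=16\pi_3\pi_6+8\pi_2\pi_7+24\pi_1\pi_6+8\pi_4\pi_9+16\pi_5\pi_8+24\pi_4\pi_7+8(\pi_1+\pi_8)m_2,\\
P^{1/2}&=12\pi_3\pi_6+12\pi_2\pi_7+24(\pi_1\pi_6+\pi_5\pi_8+\pi_3\pi_8)+2m_1m_2+2m_2^2,\\
P^0&=24(\pi_2\pi_7+\pi_1\pi_6+\pi_4\pi_9+\pi_4\pi_7)+2m_1m_2+2m_2^2 .
\end{align*}
By (\ref{del}), $P^1\ge24\Lambda+32\Delta m_2$, and both $P^{1/2}$ and $P^0$ are at least $24\Lambda+32\Delta m_2+2\mu^2$. Let $K^y$ be the symmetric matrix with $\pi^TK^y\pi=\pi^TB^y\pi-P^y$. We have shown that
\begin{align}
64F(1)&\ge\pi^TK^1\pi+32\Delta m_1+32\delta z,\label{one}\\
64F(y)&\ge\pi^TK^y\pi-2(b\cdot\pi)|z|\qquad\text{for }y\in\{0,\tfrac12\}.\label{two}
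\end{align}
The upper triangles of these matrices are as follows.
{\small
\[
K^1=\left(\begin{array}{rrrrrrrrr}
16&2&-8&-8&-8&0&32&22&16\\
&4&6&6&-6&-10&-10&-12&-2\\
&&8&8&-4&-24&-24&-30&-16\\
&&&32&28&16&-4&-14&-12\\
&&&&56&52&44&6&-4\\
&&&&&80&80&50&20\\
&&&&&&104&78&40\\
&&&&&&&52&26\\
&&&&&&&&16
\end{array}\right)
\]
\[
K^{1/2}=\left(\begin{array}{rrrrrrrrr}
40&26&16&-5&-5&3&32&46&40\\
&28&30&5&-7&-11&-12&12&22\\
&&32&8&-4&-22&-24&-18&8\\
&&&6&2&-10&-16&-11&-9\\
&&&&30&26&20&5&-5\\
&&&&&54&56&53&19\\
&&&&&&80&78&40\\
&&&&&&&76&50\\
&&&&&&&&40
\end{array}\right)
\]
\[
K^0=\left(\begin{array}{rrrrrrrrr}
64&50&40&19&-5&3&32&46&64\\
&52&54&29&-7&-11&-18&12&46\\
&&56&32&-4&-16&-24&-6&32\\
&&&30&2&-10&-28&-11&3\\
&&&&6&2&-4&-7&-5\\
&&&&&30&32&29&19\\
&&&&&&56&54&40\\
&&&&&&&52&50\\
&&&&&&&&64
\end{array}\right)
\]}

\medskip\noindent{\em The quadratic inequalities.}
For a vector $d$, let $K^y[d]$ be the matrix of the form $\pi^TK^y\pi+2(d\cdot\pi)z$. It is obtained from $K^y$ by adding $d$ to row $3$ and to column $3$, and subtracting $d$ from row $7$ and from column $7$.

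In each case below we find a matrix $M$ with $64F(y)\ge\pi^TM\pi$. We also give vectors $h$ and $g$ for which direct substitution shows that
\begin{equation}\label{cert}
M_{kl}\ge h_kh_l+g_kg_l\qquad\text{for all }k,l .
\end{equation}
As $\pi\ge0$, this implies $64F(y)\ge(h\cdot\pi)^2+(g\cdot\pi)^2\ge0$. The first four cases cover $y=1$, because $\delta$ is at least the smallest of $\beta$, $\frac{11}8\tau$ and $\frac58-\beta-e$.
\begin{enumerate}
\item $y=1$, and either $z\le0$, or $\delta=\beta$ and $0<z\le m_1$. If $z\le0$, then $\delta z\ge\beta z$. So under either assumption,
\begin{equation}\label{beta}
32\Delta m_1+32\delta z\ge2(b\cdot\pi)z+32\Delta(m_1-z),
\end{equation}
and the last term is nonnegative. By (\ref{one}), we may take $M=K^1[b]$, with
\[
h=(-2,\,1.5,\,4,\,3,\,1,\,-5,\,-9.5,\,-6.5,\,-4),\qquad g=(-2,\,-1.25,\,0,\,1,\,6,\,5,\,0,\,2,\,0).
\]

\item $y=1$, $\delta=\beta$ and $z>m_1$. Inequality (\ref{beta}) still holds, and by (\ref{del}) its last term is at least $8(\pi_2+\pi_8)(m_1-z)$. Let $M$ be $K^1[b]$ plus the matrix of this form. Compared with case 1, entries $(2,3)$ and $(3,8)$ fall by $4$, entry $(8,8)$ rises by $8$, entry $(8,9)$ rises by $4$, and no other entry of the upper triangle falls. Use the vectors of case 1, except that $h_8=-7.5$ and $g_8=0$.

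\item $y=1$, $z>0$ and $\delta\ge\frac{11}8\tau$. Then $16\delta\ge d\cdot\pi$ for $d=(0,8,22,8,0,-22,-22,-22,0)$. Take $M=K^1[d]$, with
\begin{align*}
h&=\sqrt{52}\,(-0.2,\,0.25,\,1,\,0.3,\,-0.1,\,-0.9,\,-1.5,\,-1,\,-0.4),\\
g&=(-3,\,-0.8,\,0,\,3,\,6,\,4,\,0,\,0,\,-2).
\end{align*}

\item $y=1$, $z>0$ and $\delta=\frac58-\beta-e$. Then $16\delta\ge d\cdot\pi$ for $d=(8,2,2,2,2,10,10,10,12)$. Take $M=K^1[d]$, with
\[
h=(0,\,2,\,3.4,\,2.5,\,-3,\,-5,\,-6,\,-6,\,-2),\qquad g=(-3,\,0,\,0,\,3,\,4,\,0,\,0,\,-3,\,-3).
\]

\item $y=\frac12$ and $z\le0$. By (\ref{two}), we may take $M=K^{1/2}[b]$, with
\[
h=(-3,\,2,\,4,\,2.4,\,0,\,-5,\,-8.4,\,-5,\,-4),\qquad g=(-4,\,-3,\,0,\,0,\,3,\,3,\,0,\,0,\,-2).
\]

\item $y=\frac12$ and $z>0$. Take $M=K^{1/2}[-b]$, with
\[
h=(2,\,3,\,4.5,\,0.8,\,-3,\,-6,\,-6,\,-5,\,1),\qquad g=(-4,\,0,\,0,\,2.2,\,2,\,-2.5,\,-4,\,-5,\,-5).
\]

\item $y=0$. Reflecting the profile preserves $F(0)$, so assume $z\ge0$. Take $M=K^0[-b]$, with
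\[
h=(-3,\,-3,\,-5,\,0,\,2.4,\,0,\,0,\,-3,\,-3),\qquad g=(0,\,3,\,4.5,\,4,\,0,\,-4.5,\,-6,\,-6,\,0).
\]
\end{enumerate}
Thus $F\ge0$, and (\ref{red}) completes the proof.
\end{proof}

The analysis of $f$ is tight. For two type $1$ agents at $-1$ and $\frac12$, it gives $-1,-\frac12,\frac12,1$ the probabilities $\frac38,\frac18,\frac18,\frac38$. The total benefit is $\frac{15}8$, and the optimum is $\frac52$. However, the proof also shows that there are very few tight instances, and we can use this to go further.

\begin{theorem}
There is an absolute constant $\epsilon>0$ such that the hybrid model has a randomized strategyproof $(\frac43-\epsilon)$-approximate mechanism for the maxisum objective.
\end{theorem}

\begin{proof}
Define a mechanism $f'$ as follows. Start with probability $\frac12$ on each endpoint, and consider two amendments. The first removes probability $\frac12$ from $-1$, adds $\frac5{14}$ at $-\frac59$, and adds $\frac17$ at $1$. The second is its mirror image. Each is adopted if, according to the reports, it strictly benefits at least a third of the agents. All four outcomes are distributions. The effects of the amendments add up, and on each of them a truthful agent votes as she prefers, so $f'$ is strategyproof.

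Let $G'(y)$ be the analogue of $G(y)$ for $f'$. We claim that for some $\gamma\in(0,1]$, independent of $n$, the profile and $y$, the inequality $G(y)<\gamma$ implies $G'(y)\ge\frac1{100}$. Otherwise there is a sequence of instances with $G(y)\to0$ and $G'(y)<\frac1{100}$, and we may assume $y\ge0$.

If $\pi^TM\pi=0$ in one of the seven cases above, then $h\cdot\pi=0$, and $\pi$ is supported on the indices $k$ with $M_{kk}=h_k^2+g_k^2$. These indices are $\{3,9\}$ in cases 1 and 2, $\{3,8\}$ in case 3, and $\{2\}$ in case 4. There are none in cases 5--7. So the only zeros on the probability simplex have $y=1$, $\pi_3=\frac12$, and either $\pi_9=\frac12$ or $\pi_8=\frac12$. By compactness, $F(0)$ and $F(\frac12)$ are bounded below by a positive constant.

It now follows from (\ref{red}) that $P(\hat y=1)\to1$ along our sequence, so $y\to1$ and $\hat F(1)\to0$. Along a subsequence, the vectors $\pi$ of the moved profiles converge to one of the two zeros. The map $\varphi_1$ moves no agent by more than $1-y$, and each agent is rounded between two consecutively numbered kinds. Hence, apart from a vanishing fraction, half of the agents approach kind $3$, and the other half all approach kind $9$ or all approach kind $8$.

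The first amendment changes the benefits of kinds $3$, $9$ and $8$ by $\frac{28}{63}$, $-\frac{10}{63}$ and $-\frac{19}{63}$ respectively. The second strictly hurts all three. So eventually only the first is adopted, and $G'(y)$ tends to $\frac87-\frac98$ or to $\frac{15}{14}-\frac{15}{16}$. Both exceed $\frac1{100}$, which proves the claim.

Run $f'$ with probability $t=\gamma/4$, and $f$ otherwise. This mixture is strategyproof. We always have $G\ge0$ and $G'\ge-\frac32$, so the claim gives
\[
(1-t)G+tG'\ge\min\big\{\tfrac t{100},\ (1-t)\gamma-\tfrac32t\big\}=\tfrac\gamma{400}.
\]
Since $W(y)\le2$, the average benefit of the mixture is at least $(\frac34+\frac\gamma{800})W(y)$.
\end{proof}

\section{A Lower Bound on Universally Strategyproof Mechanisms}

Our mechanisms are strategyproof in expectation only. We now show that this is necessary for the ratios they achieve. We use the following consequence of the characterization in \cite{FS}, which builds on \cite{IN}. For a fixed number of agents, all of type $1$, a deterministic strategyproof mechanism has at most two outcomes $a\le b$. Moreover, it gives the same outcome on any two profiles in which each agent stays strictly on the same side of $\frac{a+b}2$.

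\begin{theorem}
Every universally strategyproof mechanism has a ratio of at least $\frac{11}8$ for the maxisum objective, even with two agents who are both known to be of type $1$.
\end{theorem}

\begin{proof}
Draw $Z$ uniformly from $[0,\frac12]$, and take the location profile $(-1,Z)$ or $(-Z,1)$ with equal probability. The optimal total benefit is $3-Z$, with expectation $\frac{11}4$. It therefore suffices to show that every deterministic strategyproof mechanism has an expected total benefit of at most $2$.

A constant outcome $y$ yields $1+\E\max\{|y|,Z\}\le2$. So suppose that there are two outcomes $a<b$, and assume by symmetry that $m=\frac{a+b}2\ge0$. Apart from the profiles $(-1,Z)$ with $Z<m$, almost every profile has $x_1<m<x_2$, and all of these receive the same outcome. On a profile $(-1,Z)$ with $Z<m$, the outcome $b$ is better than $a$ by $2(b-\max\{a,Z\})\ge0$.

If the common outcome is $b$, the mechanism is thus no better than the constant $b$. If it is $a$, the expected total benefit is at most
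\[
1+\E\max\{|a|,Z\}+\E\big[\mathbf 1_{Z<m}\,(b-\max\{a,Z\})\big].
\]
There are two cases.
\begin{enumerate}
\item $a\ge0$. The two random terms add up to at most $1$ for every $Z$.
\item $a=-t<0$. The first expectation is $t+\max\{\frac12-t,0\}^2$. Since $m\le\frac{1-t}2$, the second is at most $2\int_0^{(1-t)/2}(1-x)\,dx=1-t-\frac14(1-t)^2$. Their sum is at most $1$.\qedhere
\end{enumerate}
\end{proof}

\section{A Lower Bound on Randomized Mechanisms}

The bound of $\frac2{\sqrt3}$ in \cite{FS} starts from one symmetric profile of two agents and moves an agent to an endpoint. We use the same deviation, but average over a square of starting profiles, and also use the incentives of the second agent.

\begin{theorem}
Every randomized strategyproof mechanism has a ratio greater than $\frac{11}9$ for the maxisum objective, even with two agents who are both known to be of type $1$.
\end{theorem}

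\begin{proof}
Suppose that a strategyproof mechanism always obtains a fraction $\lambda\le1$ of the optimum, and put $\kappa=2(1-\lambda)$. For $p,q\in[0,1]$, let $Y(p,q)$ be its outcome on the profile $(-p,q)$, and let $U(p,q)=\E|Y(p,q)+p|$. Average the mechanism with its mirror image, in which the agents' roles are also exchanged. This preserves both hypotheses, so we may assume that $a(p,q)=\E Y(p,q)$ satisfies $a(p,q)=-a(q,p)$. Write $w(q)=\frac1{1-q}$.

We first bound an average of $U$ from above. Fix $r\in(0,1)$, and choose $0=p_0<\dots<p_N=r$ so that the numbers $w(p_k)$ have a common difference $\sigma$. The function $p\mapsto\E|Y(p_k,q)+p|$ is convex. It equals $U(p_k,q)$ at $p_k$ and $1+a(p_k,q)$ at $1$, and by strategyproofness it is at most $U(p_{k-1},q)$ at $p_{k-1}$. Hence
\[
w(p_k)\big(U(p_k,q)-1\big)-w(p_{k-1})\big(U(p_{k-1},q)-1\big)\le\sigma\,a(p_k,q).
\]
Sum this over $k=1,\dots,N$ and $q=p_1,\dots,p_N$. The right side vanishes by antisymmetry, and the left side telescopes. As $U(0,q)\le1$, we get
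\begin{equation}\label{avg}
\frac1N\sum_{j=1}^NU(r,p_j)\le1 .
\end{equation}

Next we bound $U(r,q)$ from below, for $q<1$. Let $D_q(x)=\E|Y(1,q)-x|$ and $V(q)=D_q(q)$. The approximation guarantee gives $D_q(-1)+V(q)\ge\lambda(3-q)$. Since $D_q(-1)+D_q(1)=2$, the chord of $D_q$ from $q$ to $1$ has slope at most $\kappa w(q)-\lambda$. By convexity,
\begin{equation}\label{tan}
D_q(x)\ge V(q)+(q-x)(\lambda-\kappa w(q))\qquad\text{for }x\le q .
\end{equation}
Strategyproofness for the second agent gives $V(x)\ge D_q(x)$ for $0\le x\le q$. Applying this and (\ref{tan}) along finer and finer partitions shows that
\[
\phi(q)=V(q)+\lambda q-\kappa\ln w(q)
\]
is nonincreasing. Strategyproofness for the first agent gives $U(r,q)\ge D_q(-r)$. Bounding $D_q(-r)$ by (\ref{tan}), and also by $D_q(-1)-(1-r)$, we obtain
\begin{align*}
U(r,q)&\ge\phi(q)+\lambda r+\kappa\big(\ln w(q)+1-(1+r)w(q)\big),\\
U(r,q)&\ge3\lambda-(1-r)-\phi(q)-\kappa\ln w(q).
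\end{align*}

Insert the first bound into (\ref{avg}) with $r=\frac13$, insert the second with $r=\frac34$, and let $N\to\infty$. Let $\phi_1$ and $\phi_2$ be the means of $\phi(q)$ when $w(q)$ is uniform on $[1,\frac32]$ and on $[1,4]$ respectively. Then
\[
1\ge\phi_1+\frac\lambda3+\kappa\Big(3\ln\frac32-\frac53\Big),\qquad
1\ge3\lambda-\frac14-\phi_2-\kappa\Big(\frac43\ln4-1\Big).
\]
Since $\phi$ is nonincreasing, $\phi_1\ge\phi_2$. Also, $\frac23+\frac43\ln4-3\ln\frac32=1.2986\ldots<\frac{13}{10}$. Adding the two inequalities therefore gives $\frac94\ge\frac{10}3\lambda-\frac{13}5(1-\lambda)$, that is, $\lambda\le\frac{291}{356}<\frac9{11}$.
\end{proof}

\section{Future Research}

The best randomized ratio lies strictly between $\frac{11}9$ and $\frac43$, and we have not determined it. Our lower bounds use two agents of type $1$, so we also do not know whether the hybrid model is harder than the obnoxious one. For universally strategyproof mechanisms in the hybrid model, it remains to close the gap between $\frac{11}8$ and $\frac{23}{13}$. Finally, it would be interesting to know whether a parameter like $\delta$, to which a whole range of agents is indifferent, is available on trees or in higher dimensions.

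\end{document}
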